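# The Offset Decision-Estimation Coefficient Characterizes Interactive Decision Making with Change Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The Decision-Estimation Coefficient (DEC) of Foster et al. (2021) measures the difficulty of exploration in bandits and reinforcement learning. Foster, Golowich and Han (2023) showed that its original, *offset* form can overstate regret polynomially. They replaced it with a *constrained* form, which is tight under several side conditions. We show that the offset form becomes tight as soon as the environment may change once. If the model changes at most $S\ge1$ times in $T$ rounds, the minimax regret of every finite class $\mathcal M$ is
$$\inf_{\gamma>0}\{T\cdot(\mathsf{dec}_\gamma)_++\gamma S\},$$
up to a universal constant and a factor $\log(|\mathcal M|T)$ on $S$. Moreover:

- The characterization needs no localization, growth condition or additive $\sqrt T$ term. It holds for arbitrary losses, observed or not.
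- The estimation term $\log|\mathcal M|$ disappears when only changes of the optimal decision are counted, and when models recur sufficiently often.
- It classifies all finite problems. The possible rates are $0$, $S$ and $S^{1-1/k}T^{1/k}$ for integers $k\ge1$, and every $k$ occurs.

The main tool is a lower bound in which a single, randomly timed change keeps every hypothesis plausible at once.

## 1 Introduction

A central goal of reinforcement learning theory is to determine the cost of exploration from a one-round optimization problem. Two closely related candidates are the information ratio (Russo and Van Roy, 2018) and the Decision-Estimation Coefficient (Foster et al., 2021). Both trade regret against information, and both lead to simple algorithms.

Foster, Golowich and Han (2023), henceforth FGH, showed that a fixed exchange rate between regret and information can give the wrong answer for a stationary environment. This raises the question of which problem, if any, the original coefficient describes. In this paper we show that it describes learning in an environment that can change, and that it does so for every model class and every loss.

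### 1.1 Interactive Decision Making with Change Points

Let $\Pi$ be a finite decision space and $\mathcal O$ an observation space. A *model* consists of a kernel $M:\Pi\to\Delta(\mathcal O)$ and a loss $\ell^M:\Pi\to[0,1]$. The learner knows a class $\mathcal M$ of models. In each round $t=1,\dots,T$:

1. The adversary secretly selects $M_t\in\mathcal M$, using the history $\mathfrak H_{t-1}=(\pi_s,o_s)_{s<t}$ and its own randomness.
2. The learner selects $\pi_t\in\Pi$ and observes $o_t\sim M_t(\pi_t)$.

Regret is $\mathbf{Reg}=\sum_t\ell^{M_t}(\pi_t)$. For $1\le S\le T$, let $\mathbf{Reg}^\star(T,S)$ be the minimax expected regret when $M_t\ne M_{t-1}$ for at most $S$ rounds, surely. Let $\mathbf{Reg}^{\rm obl}(T,S)\le\mathbf{Reg}^\star(T,S)$ be the same quantity for sequences fixed in advance.

We say that *rewards are observed* if $o_t$ contains a reward in $[0,1]$ with mean $f^{M_t}(\pi_t)$, and
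$$\ell^M(\pi)=v^M-f^M(\pi),\qquad v^M=\max_\pi f^M(\pi).$$
This is the setting of FGH, and it includes structured bandits and episodic reinforcement learning. General losses also cover partial monitoring and estimation.

### 1.2 Background: Decision-Estimation Coefficient

Let $D^2_{\mathsf H}(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The offset DEC is
$$
\mathsf{dec}_\gamma(\mathcal M)=\sup_{\overline M}\ \inf_{p\in\Delta(\Pi)}\ \sup_{M\in\mathcal M}\ \mathbb E_{\pi\sim p}\big[\ell^M(\pi)-\gamma D^2_{\mathsf H}(M(\pi),\overline M(\pi))\big].
$$
The reference $\overline M$ ranges over all kernels. Restricting it to $\mathrm{co}(\mathcal M)$ changes $\gamma$ by at most a factor of four (FGH, Proposition 4.11).

The constrained DEC replaces the penalty with the restriction $\mathbb E_{\pi\sim p}D^2_{\mathsf H}\le\varepsilon^2$. For $S=0$, FGH bound regret from below using $\varepsilon^2\approx1/T$ and from above using $\varepsilon^2\approx\log|\mathcal M|/T$. Three issues remain.

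- The offset DEC can be polynomially larger than the constrained DEC suggests (FGH, Proposition 4.4), so it has no matching stationary lower bound.
- The bounds require observed rewards and growth conditions, and they carry additive $\sqrt T$ terms. For PAC learning with unobserved rewards, Foster, Foster, Golowich and Rakhlin (2023) show that further gaps are unavoidable for measures of this kind.
- The estimation term $\log|\mathcal M|$ appears only in the upper bound.

### 1.3 Overview of Results

Define
$$
\Phi_{\mathcal M}(T,S)=\inf_{\gamma>0}\big\{T\cdot(\mathsf{dec}_\gamma(\mathcal M))_++\gamma S\big\}.
$$
We omit the subscript when it is clear. The function $\Phi$ is nondecreasing in both arguments and homogeneous of degree one.

**Theorem (informal).** *For every model class, every loss, and all $1\le S\le T$:*

- *Lower bound: $\mathbf{Reg}^\star(T,S)\ge c\,\Phi(T,S)$. If rewards are observed, fixed sequences force the same regret up to an additive $O(\sqrt{ST})$.*
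- *Upper bound: if $\mathcal M$ is finite, $\mathbf{Reg}^\star(T,S)\le\Phi\big(T,\,2S\log(e|\mathcal M|T/S)\big)$.*

Thus the constrained DEC governs $S=0$ and the offset DEC governs every $S\ge1$. The duality gap found by FGH is the cost of one change point.

We also remove $\log|\mathcal M|$ in two standard models of non-stationarity. When $S$ counts changes of the optimal decision, the bounds match up to $\log(e|\Pi|T/S)$. When the environment switches repeatedly within a large enough unknown pool of $m$ models, they match up to $\log(emT/S)$.

We do not resolve the role of estimation at $S=0$. For unrestricted changes, the factor $\log|\mathcal M|$ is sometimes necessary (Example 6.1). Our algorithms are tuned with knowledge of $S$.

### 1.4 Preliminaries and Organization

We use $D_{\mathsf{TV}}\le D_{\mathsf H}$ and $D_{\mathsf H}^2\le D_{\mathsf{KL}}$. We also use the minimax theorem for bounded games in which one player has finitely many pure strategies and the other uses finitely supported mixtures. Unless stated otherwise, $c,C>0$ are universal constants.

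Sections 2 and 3 prove the lower and upper bounds. Section 4 derives structural consequences, Section 5 compares with prior work, and Section 6 gives further examples.

## 2 Lower Bounds

### 2.1 Main Results

**Theorem 2.1 (Main Lower Bound: General Losses).** *For every class $\mathcal M$ and all $1\le S\le T$,*
$$\mathbf{Reg}^\star(T,S)\ge c\,\Phi(T,S).$$

**Theorem 2.2 (Main Lower Bound: Fixed Sequences).** *If rewards are observed, then for every class $\mathcal M$ and all $1\le S\le T$,*
$$\mathbf{Reg}^{\rm obl}(T,S)\ge c\,\Phi(T,S)-C\sqrt{ST}.$$

Neither result assumes that $\mathcal M$ is finite or that likelihood ratios are bounded. The additive term in Theorem 2.2 cannot be dropped (Example 6.2).

**Understanding the lower bounds.**

- If $\mathsf{dec}_\gamma\asymp\min\{1,d/\gamma\}$, then $\Phi(T,S)\asymp\min\{T,\sqrt{dST}\}$.
- If $\mathsf{dec}_\gamma\asymp(1+\gamma)^{-\rho}$, then $\Phi(T,S)\asymp S^{\rho/(1+\rho)}T^{1/(1+\rho)}$. This includes rates below $\sqrt{ST}$.

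**Proof techniques.** A large DEC provides a prior $\mu$ under which every decision is costly relative to the information it yields. This does not imply a stationary lower bound. The cost may come from rare models, which the learner can rule out while gaining very little information on average.

Our adversary monitors the likelihood of each model $M$. Whenever that likelihood moves by a constant factor, it switches to $M$ with probability $\mu(M)$. The possibility of this switch restores the posterior weight of $M$. The total switching probability is controlled by the average information gained, so one switch suffices to protect all models until the learner has acquired a constant amount of information.

### 2.2 Proof of the Lower Bound for General Losses (Theorem 2.1)

**Preliminaries.** Given a reference $\overline M$ and a finitely supported $\mu\in\Delta(\mathcal M)$, write
$$
d^M(\pi)=D^2_{\mathsf H}(M(\pi),\overline M(\pi)),\qquad \ell_\mu=\mathbb E_{M\sim\mu}\,\ell^M,\qquad h=\mathbb E_{M\sim\mu}\,d^M .
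$$
Call $(\mu,\overline M)$ a *$\gamma$-witness for $(T,S)$* if
$$
\ell_\mu(\pi)\ge\gamma\,\big(S/T+h(\pi)\big)\qquad\text{for all }\pi\in\Pi. \tag{1}
$$

**Lemma 2.1.** *A $\gamma$-witness implies $\Phi(T,S)\ge\gamma S$. Conversely, if $\Phi(T,S)>0$, a $\gamma$-witness exists for $\gamma=\Phi(T,S)/(3S)$.*

**Proof.** A witness gives $\mathsf{dec}_{\gamma'}\ge\gamma S/T$ for all $\gamma'\le\gamma$, which proves the first claim. For the second, the definition of $\Phi$ gives $T\,\mathsf{dec}_\gamma\ge2\gamma S$. Hence the game defining the DEC has value greater than $\gamma S/T$ at some reference, and the minimax theorem supplies $\mu$. ∎

We first treat $S=1$. Assume $\Phi(T,1)>0$, and fix a witness with $\gamma=\Phi(T,1)/3$. Fix an algorithm, and let $\mathbb Q$ be the law of its interaction with $\overline M$.

Let $x_t^M$ be the density of the absolutely continuous part of $M(\pi_t)$ with respect to $\overline M(\pi_t)$, evaluated at $o_t$. Suppose each $M_s$ is a deterministic function of $\mathfrak H_{s-1}$. Then every nonnegative function $\varphi$ of $(\mathfrak H_{t-1},\pi_t)$ satisfies
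$$
\mathbb E[\varphi]\ \ge\ \mathbb E_{\mathbb Q}\Big[\varphi\prod_{s<t}x_s^{M_s}\Big]. \tag{2}
$$
The same holds for functions of $\mathfrak H_T$, with the product over all rounds.

Let $\sigma$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{s\le t}h(\pi_s)\le1/100$, and let $\sigma'=\min\{\sigma+1,T\}$. The event $\{t\le\sigma\}$ is determined before $o_t$ is drawn. Considering the cases $\sigma=T$ and $\sigma<T$ separately gives
$$
\sum_{t\le\sigma'}\big(1/T+h(\pi_t)\big)\ge1/100. \tag{3}
$$
For an interval $I$ of rounds, put $X(M,I)=\sum_{t\in I,\,t\le\sigma}d^M(\pi_t)$. By the definition of $\sigma$,
$$
\mathbb E_{M\sim\mu}X(M,[T])\le1/100. \tag{4}
$$

A *monitor* for $M$ starts with $Y=1$ and multiplies $Y$ by $\sqrt{x_t^M}$ after each round. If the result satisfies $|Y-1|\ge1/2$, the monitor raises an *alarm* and resets $Y$ to $1$. Hence the product of the $x_t^M$ since the start or the last alarm is always at least $1/4$.

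**Lemma 2.2.** *Start a monitor for $M$ at the beginning of $I$. Under $\mathbb Q$, its expected number of alarms in $I\cap[1,\sigma]$ is at most $6\,\mathbb E_{\mathbb Q}X(M,I)$.*

**Proof.** Let $Y_t$ be the value after round $t$ and any reset. Given the past and $\pi_t$, we have $\mathbb E_{\mathbb Q}\,x_t^M\le1$ and $\mathbb E_{\mathbb Q}\sqrt{x_t^M}=1-d^M(\pi_t)/2$. Since $Y_{t-1}\le3/2$,
$$
\mathbb E_{\mathbb Q}\Big[\big(Y_{t-1}\sqrt{x_t^M}-1\big)^2\,\Big|\,\mathfrak H_{t-1},\pi_t\Big]\le(Y_{t-1}-1)^2+\tfrac32d^M(\pi_t).
$$
The reset rule gives
$$
(Y_t-1)^2+\tfrac14\,\mathbb 1\{\text{alarm at }t\}\le\big(Y_{t-1}\sqrt{x_t^M}-1\big)^2 .
$$
Multiply by $\mathbb 1\{t\le\sigma\}$, sum over $t\in I$, and take expectations. The differences $(Y_t-1)^2-(Y_{t-1}-1)^2$ telescope to a nonnegative quantity, which proves the claim. ∎

**Proof of Theorem 2.1.**

*Choosing the adversary.* Run a monitor from round 1 for every model in the support of $\mu$. Let $A_t$ be the set of models with an alarm in round $t$, and let
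$$N_t=\sum_{s\le t}\mu(A_s).$$
Divide $[N_{t-1},N_t)$, in a fixed order, into intervals $J_{t,M}$ of length $\mu(M)$, one for each $M\in A_t$. All these objects are functions of $\mathfrak H_t$.

The adversary draws $M^0\sim\mu$ and $\xi\sim\mathrm{Unif}[0,1)$ independently, and begins by playing $M^0$. If $N_t\le1/2$ and $\xi\in J_{t,M}$, it plays $M$ from round $t+1$ onward. The intervals are disjoint, so there is at most one change.

*Every model remains plausible.* We claim that for all $t$ and $M$,
$$
\mathbb E\big[\ell^M(\pi_t)\,\mathbb 1\{M_t=M\}\big]\ \ge\ \frac{\mu(M)}{32}\,\mathbb E_{\mathbb Q}\big[\ell^M(\pi_t)\,\mathbb 1\{N_{t-1}\le1/2\}\big]. \tag{5}
$$
Given $(M^0,\xi)$, the adversary is deterministic. By (2), it therefore suffices to fix a history with $N_{t-1}\le1/2$ and show that
$$
w:=\mathbb E_{M^0,\xi}\Big[\mathbb 1\{M_t=M\}\prod_{s<t}x_s^{M_s}\Big]\ge\frac{\mu(M)}{32}.
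$$

If $M$ has had no alarm, the choices $M^0=M$ and $\xi\ge1/2$ lead to no change. They contribute at least $\mu(M)\cdot\frac12\cdot\frac14$ to $w$.

Otherwise, let $s<t$ be the last alarm of $M$. The choices $\xi\in J_{s,M}$ contribute
$$
\mu(M)\cdot\Big(\mathbb E_{M^0\sim\mu}\prod_{u\le s}x_u^{M^0}\Big)\cdot\prod_{s<u<t}x_u^M .
$$
The last factor is at least $1/4$. Models with no alarm through round $s$ have total mass at least $1-N_s\ge1/2$, and each has likelihood ratio at least $1/4$. So the middle factor is at least $1/8$. This proves (5).

*Lower bounding the regret.* Lemma 2.2 and (4) give $\mathbb E_{\mathbb Q}N_\sigma\le6/100$. By Markov's inequality, $\mathbb Q(N_\sigma\le1/2)\ge1/2$. On this event, $N_{t-1}\le1/2$ for all $t\le\sigma'$. Summing (5) over $M$ and $t$, and then using (1) and (3), we obtain
$$
\mathbb E[\mathbf{Reg}]\ge\frac1{32}\,\mathbb E_{\mathbb Q}\Big[\mathbb 1\{N_\sigma\le1/2\}\sum_{t\le\sigma'}\ell_\mu(\pi_t)\Big]\ge\frac{\gamma}{6400}.
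$$

*From one change to many.* Let $K=\lceil S/2\rceil$ and $n=\lfloor T/K\rfloor$. Use the construction independently on $K$ blocks of length $n$, and keep the last model in any remaining rounds. This makes at most $2K-1\le S$ changes. Within each block, the earlier history acts as private randomness for the learner. The total regret is therefore at least
$$cK\,\Phi(n,1)=c\,\Phi(Kn,K)\ge\tfrac c2\,\Phi(T,S). \qquad∎$$

### 2.3 Proof of the Lower Bound for Fixed Sequences (Theorem 2.2)

Keep the notation above, with $S=1$ and $\gamma=\Phi(T,1)/3$, and put $B=\gamma/200$. We show that some fixed sequence forces expected regret at least
$$\tfrac1{64}\big(B/8-2\sqrt T\big).$$
We may assume $B\ge16\sqrt T$, since otherwise this quantity is negative.

*Passing to the reference rewards.* Let $\bar f$ be the mean reward under $\overline M$, so that $|f^M-\bar f|\le\sqrt{d^M}$. By (1), the AM–GM inequality and $\gamma^2\ge T$,
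$$
\mathbb E_\mu v^M-\bar f(\pi)\ \ge\ \gamma/T+\gamma h(\pi)-\sqrt{h(\pi)}\ \ge\ \tfrac\gamma2\big(1/T+h(\pi)\big).
$$
Let $v_0$ be a median of $v^M$ under $\mu$. Put $\Delta_M=(v^M-v_0)_+$ and $\Delta=\mathbb E_\mu\Delta_M$, so that $\mathbb E_\mu v^M\le v_0+\Delta$. Sum the last display over $t\le\sigma'$ and apply (3). Dropping round $\sigma+1$ costs at most one, so
$$
\sum_{t\le\sigma}\big(v_0-\bar f(\pi_t)\big)\ge B-1-\Delta\sigma. \tag{6}
$$

*Quiet intervals.* Call $(M,I)$ *quiet* if $X(M,I)\le1$ and a monitor for $M$ started at the beginning of $I$ has no alarm in $I\cap[1,\sigma]$. Markov's inequality and Lemma 2.2 give
$$
\mathbb Q\big((M,I)\text{ is not quiet}\big)\le7\,\mathbb E_{\mathbb Q}X(M,I). \tag{7}
$$
For a quiet pair, the following hold over $t\in I\cap[1,\sigma]$, the second by Cauchy–Schwarz:
$$
\prod_t x_t^M\ge1/4,\qquad\sum_t|f^M(\pi_t)-\bar f(\pi_t)|\le\sqrt T. \tag{8}
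$$
By (4), there are models $M^+$ and $M^-$ with $v^{M^+}\ge v_0\ge v^{M^-}$ and $\mathbb E_{\mathbb Q}X(M^\pm,[T])\le2/100$.

*Case 1: $\mathbb Q(\Delta\sigma\le B/2)\ge1/2$.* Let $E$ be the event that $\Delta\sigma\le B/2$ and $(M^+,[T])$ is quiet. By (7), $\mathbb Q(E)\ge1/4$. On $E$, (6) and (8) give
$$\sum_{t\le\sigma}\ell^{M^+}(\pi_t)\ge B/2-1-\sqrt T.$$
Applying (2) to each event $E\cap\{\sigma=s\}$ shows that $E$ has probability at least $1/16$ under the constant sequence $M^+$. This proves the claim.

*Case 2: $\mathbb Q(\Delta\sigma>B/2)>1/2$.* Let $n=\lceil B/(2\Delta)\rceil$. Then $\mathbb Q(\sigma\ge n)>1/2$, and in particular $n\le T$. For each $M$ with $\Delta_M>0$, set
$$w_M=\lceil B/(8\Delta_M)\rceil\le B/(4\Delta_M),$$
and choose $k_M=\lfloor n/w_M\rfloor$ disjoint intervals of length $w_M$ in $[n]$. Set $k_M=0$ for the other models. Then
$$\mathbb E_\mu k_M\ge4n\Delta/B-1\ge1.$$
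Comparing with (4), some $M$ has a chosen interval $I=[a,b]$ with $\mathbb E_{\mathbb Q}X(M,I)\le1/100$.

Consider the sequence that plays $M^-$ before round $a$ and $M$ from round $a$ onward. Let $E$ be the event that $\sigma\ge b$ and that $(M,I)$, $(M^-,[a-1])$ and $(M^-,I)$ are all quiet. This event is determined by $\mathfrak H_b$. By (7),
$$\mathbb Q(E)\ge0.5-0.07-0.14\ge1/4.$$
By (2) and (8), $E$ has probability at least $1/64$ under our sequence. On $E$,
$$
\sum_{t\in I}\ell^M(\pi_t)\ \ge\ \sum_{t\in I}\big(v^M-f^{M^-}(\pi_t)\big)-2\sqrt T\ \ge\ w_M\Delta_M-2\sqrt T\ \ge\ B/8-2\sqrt T .
$$

*From one change to many.* Use the same blocks as before and fix their sequences in order. Once the earlier sequences are fixed, the learner's behavior on the next block is a randomized $n$-round algorithm, so the one-change bound applies to it. Since $K\sqrt n\le\sqrt{ST}$, the theorem follows. ∎

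## 3 Upper Bounds

### 3.1 Algorithm and Upper Bound

The lower bound is matched by Estimation-to-Decisions (Foster et al., 2021), with an estimator that aggregates sequences of models as in Herbster and Warmuth (1998). We include the standard analysis for completeness.

> **Algorithm 1.** The inputs are $\gamma>0$ and a finite set $\mathcal W\subseteq\mathcal M^T$. In round $t$:
>
> 1. Compute the posterior over $\mathcal W$ from the uniform prior. Let $\widehat M_t$ be the posterior mean of the $t$-th kernel.
> 2. Let $p_t$ attain the infimum in the DEC with reference $\widehat M_t$.
> 3. Play $\pi_t\sim p_t$.

**Theorem 3.1 (Main Upper Bound).** *If $(M_1,\dots,M_T)\in\mathcal W$ surely, Algorithm 1 satisfies $\mathbb E[\mathbf{Reg}]\le T\,\mathsf{dec}_\gamma+\gamma\log|\mathcal W|$. In particular, for finite $\mathcal M$,*
$$\mathbf{Reg}^\star(T,S)\le\Phi\big(T,\,2S\log(e|\mathcal M|T/S)\big).$$

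**Proof.** The model $M_t$ is chosen before $\pi_t$ is drawn. Hence the choice of $p_t$ gives
$$
\mathbb E[\mathbf{Reg}]\le T\,\mathsf{dec}_\gamma+\gamma\sum_t\mathbb E\,D_{\mathsf{KL}}\big(M_t(\pi_t)\,\|\,\widehat M_t(\pi_t)\big).
$$
Take densities with respect to a common dominating measure. The product $\prod_t\widehat M_t(o_t\mid\pi_t)$ is the average likelihood over $\mathcal W$, so it is at least $|\mathcal W|^{-1}\prod_tM_t(o_t\mid\pi_t)$. Taking logarithms and expectations bounds the sum of divergences by $\log|\mathcal W|$. Finally, at most $(eT/S)^S|\mathcal M|^{S+1}$ sequences have $S$ or fewer changes. ∎

### 3.2 Removing the Estimation Term: Changes in the Optimal Decision

Often the model changes in every round while the optimal decision rarely does. To capture this, let $(\mathcal M_z)_{z\in Z}$ be a finite family of subclasses covering $\mathcal M$. In each round the adversary secretly picks a label $z_t$ and a model $M_t\in\mathcal M_{z_t}$. Only changes of label count toward $S$. Write $\mathbf{Reg}^\star_Z(T,S)$ for the minimax regret, and let
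$$\mathcal M^Z=\bigcup_{z\in Z}\mathrm{co}(\mathcal M_z),$$
where a mixture averages both kernels and losses.

**Theorem 3.2.** *For finite $\mathcal O$ and every class $\mathcal M$, finite or not,*
$$c\,\Phi_{\mathcal M^Z}(T,S)\le\mathbf{Reg}^\star_Z(T,S)\le\Phi_{\mathcal M^Z}\big(T,\,2S\log(e|Z|T/S)\big).$$

**Proof.** The adversary can simulate a member of $\mathrm{co}(\mathcal M_z)$ by drawing a fresh component in each round. So Theorem 2.1, applied to $\mathcal M^Z$, gives the lower bound.

For the upper bound, the learner has finitely many deterministic strategies. By the minimax theorem, it suffices to play against a known finite mixture of deterministic adversaries. Define
$$M_{t,z}=\mathbb E[M_t\mid\mathfrak H_{t-1},z_t=z]\in\mathrm{co}(\mathcal M_z),\qquad\overline M_t=\mathbb E[M_t\mid\mathfrak H_{t-1}].$$
Apply the definition of the DEC with reference $\overline M_t$, and average over the posterior of $z_t$. This yields a decision $\pi_t$ whose conditional expected loss is at most
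$$
\mathsf{dec}_\gamma(\mathcal M^Z)+\gamma\,\mathbb E\big[D_{\mathsf{KL}}\big(M_{t,z_t}(\pi_t)\,\|\,\overline M_t(\pi_t)\big)\,\big|\,\mathfrak H_{t-1}\big].
$$
The expectation of the divergence is $I(z_t;o_t\mid\mathfrak H_{t-1})\le I(z_{1:T};o_t\mid\mathfrak H_{t-1})$. By the chain rule, these terms sum to at most the entropy of $z_{1:T}$, which is at most $2S\log(e|Z|T/S)$. ∎

With observed rewards, take $Z=\Pi$ and let $\mathcal M_z$ contain the models for which $z$ is optimal. The bounds then match up to $O(\log(e|\Pi|T/S))$ for every class. If $\mathcal M$ is convex, then $\mathcal M^Z=\mathcal M$, so they also determine $\mathbf{Reg}^\star(T,S)$ to this accuracy.

**Corollary 3.1 (Adversarial tracking).** *Let $\mathcal O$ be finite, and give each model a reward function $f^M:\Pi\to[0,1]$, observed or not. Before each round the adversary chooses any $M_t\in\mathcal M$ and a comparator $z_t\in\Pi$, which changes at most $S$ times. The minimax value of $\mathbb E\sum_t[f^{M_t}(z_t)-f^{M_t}(\pi_t)]$ lies between*
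$$c\,\Phi_{\mathrm{co}(\mathcal M)}(T,S)\quad\text{and}\quad\Phi_{\mathrm{co}(\mathcal M)}\big(T,2S\log(e|\Pi|T/S)\big),$$
*where a mixture with averaged reward $f$ has loss $\max f-f$.*

**Proof.** For the lower bound, simulate mixtures and let $z_t$ be optimal for the current mixture. For the upper bound, repeat the preceding proof. The conditional regret against $z_t=z$ is at most the loss of the mixture $M_{t,z}$. ∎

### 3.3 Removing the Estimation Term: Recurring Models

Let $\mathbf{Reg}^\star_m(T,S)$ be the minimax regret when the adversary makes at most $S$ changes and uses at most $m$ distinct models, which are unknown to the learner.

**Theorem 3.3.** *Let $\mathcal M$ be finite, let $\Phi=\Phi(T,S)>0$, and suppose that*
$$m\ge\min\Big\{|\Pi|,\ \frac{14\,T\log(4|\Pi|)}{\min\{S,\Phi\}}\Big\},\qquad S\ge m\log|\mathcal M|.$$
*Then*
$$c\,\Phi(T,S)\le\mathbf{Reg}^\star_m(T,S)\le\Phi\big(T,\,3S\log(emT/S)\big).$$

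For a given class, the condition on $m$ depends only on the switching rate $S/T$. At a fixed rate and pool size, the second condition holds for all large $T$.

**Proof.** The upper bound is Theorem 3.1 with $|\mathcal W|\le|\mathcal M|^m(eT/S)^Sm^{S+1}$.

For the lower bound, take a witness with $\gamma=\Phi/(3S)$. By Lemma 2.1 and Theorem 2.1, it suffices to find a $(\gamma/4)$-witness supported on at most $m$ models. If $m\ge|\Pi|$, one exists because a matrix game with $|\Pi|$ rows has an optimal column strategy supported on at most $|\Pi|$ columns.

Otherwise, draw $m$ models independently from $\mu$, and let $\hat\ell,\hat h$ be the empirical versions of $\ell_\mu,h$. A random variable $U\in[0,1]$ satisfies $\mathbb Ee^{-U}\le e^{-\mathbb EU/2}$ and $\mathbb Ee^{U}\le e^{2\mathbb EU}$. Put $\lambda=\log(4|\Pi|)$. By Markov's inequality and a union bound, some sample satisfies
$$\hat\ell\ge\ell_\mu/2-\lambda/m,\qquad\hat h\le2h+2\lambda/m$$
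at every decision. Combining this with (1) gives
$$
\hat\ell\ \ge\ \frac{\gamma S}{2T}+\frac\gamma4\hat h-\Big(1+\frac\gamma2\Big)\frac\lambda m\ \ge\ \frac\gamma4\Big(\frac ST+\hat h\Big).
$$
The last step uses $m\ge\lambda(12T/\Phi+2T/S)$. ∎

## 4 Decision-Estimation Coefficient: Structural Consequences

### 4.1 A Converse for the Information Ratio

For a finitely supported prior $\mu$, let $I_\mu(\pi)$ be the mutual information between $M\sim\mu$ and $o\sim M(\pi)$. Extend $I_\mu$ and $\ell_\mu$ linearly to $\Delta(\Pi)$. The information ratio $\inf_p\ell_\mu(p)^2/I_\mu(p)$ is normally used to prove upper bounds. We show that its value at any single prior gives a lower bound.

**Proposition 4.1.** *Suppose that $\ell_0=\min_\pi\ell_\mu(\pi)>0$, and that $\ell_\mu(p)^2\ge\Psi I_\mu(p)$ for all $p$, where $\Psi\ge1$. Then for every $S\ge1$ and $T=S\lceil\Psi/\ell_0^2\rceil$,*
$$\mathbf{Reg}^\star(T,S)\ge c\sqrt{\Psi ST}.$$

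**Proof.** Fix $\pi$. Put mass $\ell_0/\ell_\mu(\pi)$ on $\pi$ and the rest on a minimizer of $\ell_\mu$. This distribution has loss at most $2\ell_0$, so the hypothesis gives $I_\mu(\pi)\le4\ell_0\ell_\mu(\pi)/\Psi$. With $\overline M=\mathbb E_\mu M$ we have $h\le I_\mu$, and hence
$$\ell_\mu(\pi)\ge\frac{\ell_0}2+\frac{\Psi}{8\ell_0}h(\pi).$$
This is a witness with $\gamma=\Psi/(8\ell_0)$. Since $T/S\le2\Psi/\ell_0^2$, we have $\gamma S\ge\sqrt{\Psi ST}/12$. Apply Lemma 2.1 and Theorem 2.1. ∎

### 4.2 Classification of Finite Problems

Our bounds have no additive slack, so they also determine rates below $\sqrt{ST}$. In this subsection, $\widetilde\Theta$ hides class-dependent constants and one factor of $\log(eT/S)$.

**Theorem 4.1.** *Let $\mathcal M$ be finite. If some decision has zero loss under every model, then $\mathbf{Reg}^\star=0$. Otherwise, either*
$$\mathbf{Reg}^\star(T,S)=\widetilde\Theta(S)\qquad\text{or}\qquad\mathbf{Reg}^\star(T,S)=\widetilde\Theta\big(S^{1-1/k}T^{1/k}\big)$$
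*for an integer $k\ge1$. Every $k$ occurs.*

*If rewards are observed, only $k=2$ can occur. It occurs exactly when there are $M,M'\in\mathcal M$ with $v^{M'}>v^M$ whose kernels agree on all optimal decisions of $M$.*

**Proof.**

*Reducing to finitely many games.* Call a reference $\widetilde M$ a *hybrid* if $\widetilde M(\pi)\in\{M(\pi):M\in\mathcal M\}$ for every $\pi$. Define
$$
D(\gamma)=\max_{\text{hybrid }\widetilde M}\ \min_p\ \max_M\ \mathbb E_{\pi\sim p}\big[\ell^M(\pi)-\gamma\,\mathbb 1\{M(\pi)\ne\widetilde M(\pi)\}\big].
$$
Let $\eta>0$ be a lower bound on the nonzero values of $D_{\mathsf H}^2(M(\pi),M'(\pi))$. Round an arbitrary reference to the nearest available law at each decision. By the triangle inequality, this at most doubles its Hellinger distance to each model. Therefore
$$
D(2\gamma)\le\mathsf{dec}_\gamma\le D(\eta\gamma/4). \tag{9}
$$

*Possible rates.* Each game in $D$ is a linear program with coefficients affine in $\gamma$. By Cramer's rule at an optimal vertex, $D(\gamma)$ always equals one of finitely many rational functions of $\gamma$. Since $D$ is continuous, it equals a single one of them for all large $\gamma$.

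The function $D$ is also nonincreasing. So either $D(\gamma)\le0$ for large $\gamma$, or $D(\gamma)\asymp(1+\gamma)^{-j}$ for an integer $j\ge0$. In the second case, (9) gives $\Phi(T,S)\asymp S(T/S)^{1/(j+1)}$.

In the first case, $\Phi(T,S)=O(S)$. If no decision has zero loss under all models, then $a=\min_p\max_M\mathbb E_p\ell^M>0$. Since $\mathsf{dec}_\gamma\ge a-2\gamma$, we also have $\Phi(T,S)\ge aS/2$. Theorems 2.1 and 3.1 now give the stated rates.

*Every exponent occurs.* For $k=1$, take two models with the same kernel and losses $(0,1)$ and $(1,0)$.

For $k=j+1\ge2$, take decisions $0,\dots,j$ and models $M_0,\dots,M_j$:

- $M_0$ always emits $0$ and has loss $\mathbb 1\{\pi=j\}$.
- For $i\ge1$, $M_i$ emits $\mathbb 1\{\pi=i\}$ and has loss $\mathbb 1\{\pi=i-1\}$.

If a hybrid emits $1$ at some decision $i$, playing $i$ gives value at most $0$ for $\gamma\ge1$. The only other hybrid is $M_0$, whose game has value
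$$\delta=\min_p\max\{p_j,\ p_0-\gamma p_1,\ \dots,\ p_{j-1}-\gamma p_j\}.$$
Taking $p_i\propto\gamma^{-i}$ shows that $\delta\le\gamma^{-j}$. At the optimum, backward induction gives $p_i\le\delta(1+\gamma)^{j-i}$, so $\delta\ge(1+\gamma)^{-j}/(j+1)$.

*Observed rewards.* Let $\gamma\ge|\Pi|$. If a hybrid differs from every kernel in $\mathcal M$, uniform play gives value at most $0$. Suppose instead that it equals the kernel of some $M\in\mathcal M$. Playing uniformly with probability $|\Pi|/\gamma$, and optimally for $M$ otherwise, gives value at most $|\Pi|/\gamma$.

If there is no $M'$ as in the statement, uniform play on the optimal decisions of $M$ gives value at most $0$. If there is such an $M'$, let $g$ be the smallest positive loss of $M$. A distribution with mass $x$ on the suboptimal decisions of $M$ has value at least
$$\max\big\{gx,\ (v^{M'}-v^M)(1-x)-\gamma x\big\}=\Omega(1/\gamma). \qquad∎$$

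## 5 Improvement over Prior Work

Stationary theory gives a lower bound for changing environments by restarting a hard instance $S$ times. Combined with FGH, this yields roughly $T$ times the constrained DEC at radius $\sqrt{S/T}$. The next example shows that this can be polynomially loose. It also shows that the stationary regret curve does not determine regret under change.

**Example 5.1 (Same stationary regret, different regret under change).** Take decisions $0,\dots,A$, with $A\ge2$, and deterministic rewards. Decision $0$ always pays $1/2$. Under $M_i$ for $i\ge1$, decision $i$ pays $1$ and the other nonzero decisions pay $0$. Under $M_0$, all nonzero decisions pay $0$.

Let $\mathcal N=\{M_1,\dots,M_A\}$ and $\mathcal N^+=\mathcal N\cup\{M_0\}$. Both classes have stationary minimax regret $\Theta(\min\{A,T\})$.

For $\mathcal N$, the learner can cycle through the nonzero decisions and stay on one while it pays $1$. This gives regret at most $(S+1)A$.

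For $\mathcal N^+$, let $T\ge AS$ and $\varepsilon=\sqrt{AS/T}$. Take $\overline M=M_0$, and let $\mu$ put mass $1-\varepsilon$ on $M_0$ and $\varepsilon/A$ on each other model. Then $\ell_\mu(0)=\varepsilon/2$ and $h(0)=0$. For $i\ge1$, we have $\ell_\mu(i)\ge1/2$ and $h(i)=2\varepsilon/A$. This is a witness with $\gamma=A/(8\varepsilon)$, so
$$\Phi(T,S)\ge\sqrt{AST}/8.$$
For $A\asymp\sqrt T$, Theorem 2.2 shows that one change, fixed in advance, raises regret from $\Theta(\sqrt T)$ to $\Omega(T^{3/4})$. ◁

FGH (Lemma B.2) show that adding one model of low optimal value has little effect on stationary regret. Example 5.1 shows that this property, on which their lower bound rests, fails once a change is possible.

### 5.1 Additional Related Work

**Changing environments.** Garivier and Moulines (2011) prove a $\sqrt T$ lower bound for switching bandits by hiding an improvement in a rarely sampled window. Case 2 in the proof of Theorem 2.2 builds on this idea. Wei and Luo (2021) give a reduction from non-stationary to stationary learning that does not require knowledge of $S$, but give no lower bound for general classes.

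Min and Russo (2023) bound regret using the information ratio and the entropy rate of the optimal decision. The upper bound in Theorem 3.2 follows their argument. Changes of the best arm are studied by Suk and Kpotufe (2022), and recurring pools by Bousquet and Warmuth (2002).

**The DEC beyond stationarity.** Chen and Rakhlin (2025) and Liu, Wei and Zimmert (2025) allow the model to vary within one unknown set that is fixed over time. Convexifying each such set, as in Theorem 3.2, comes from their work.

Foster et al. (2022) bound adversarial regret against a fixed comparator by the convexified DEC. Their lower bounds use localization and conditions on tail behavior. Lattimore (2022) shows that a generalized information ratio determines the regret exponent in finite-action adversarial partial monitoring. Corollary 3.1 gives a finite-horizon characterization, up to one logarithm, once the comparator may change. Theorem 4.1 may be compared with the four-rate classification of Bartók et al. (2014).

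**Techniques.** The envelope $\Phi$ is closely related to the average-constrained DEC, which Kirschner et al. (2023) use for upper bounds. Chen et al. (2024) refine the stationary lower bounds and narrow the estimation gap for convex classes. Our monitors resemble the repeated sequential tests of Page (1954), here run by the adversary. Lemma 2.2 is a repeated-test analogue of Hellinger subadditivity (see Foster et al., 2024).

## 6 Additional Examples

**Example 6.1 (The factor $\log|\mathcal M|$ can be necessary).** Let $\Pi=[N]$. Model $i\in[N]$ emits the sign of $\pi-i$ and has loss $\mathbb 1\{\pi\ne i\}$.

If a hybrid emits $0$ at some decision, play that decision. Otherwise it emits $-$ and $+$ at two consecutive decisions. No model agrees with both, so play them uniformly. This shows that $D(2)\le0$. By (9) with $\eta=2$, we get $\Phi(T,S)\le4S$.

On the other hand, a deterministic search with $r$ queries finds fewer than $2^r$ of the models. Drawing a fresh uniform model in each of $S$ blocks therefore forces regret $\Omega(S\log N)$ when $T\ge S\log_2N$. ◁

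**Example 6.2 (Fixed sequences can be easier below $\sqrt{ST}$).** Let $\Pi=[N]$ with $2\le N\le T$. Model $i$ pays $0$ at decision $i$ and $1$ elsewhere. Consider the learner that starts at a uniformly random decision and, after each zero, moves to a uniformly random different one. It shows that
$$\mathbf{Reg}^{\rm obl}(T,1)\le\frac1N+\frac1{N-1}.$$
The uniform prior, together with the reference that always pays $1$, is a $(1/3)$-witness. Hence $\Phi(T,1)\ge1/3$, and Theorem 2.2 is false without an additive term. ◁

**Example 6.3 (Tracking an estimate or an equilibrium).** Suppose each decision is a pair consisting of an experiment and a recommendation. The observation depends only on the experiment, and the loss depends only on the recommendation. The loss might be estimation error, policy suboptimality, or an equilibrium gap in a Markov game. Then $\mathsf{dec}_\gamma$ is the offset PAC DEC of FGH with that loss. Theorems 2.1 and 3.1 show that it characterizes the cumulative error of tracking the best recommendation through $S$ changes. ◁
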